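# Fixed Points of Common and Distributed Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Shi's logic of nested common and distributed knowledge with least and greatest fixed points on the accessibility relations, and with global comparisons between these relations. For S5 and for S4 we give a sound and weakly complete finitary axiomatization and prove that satisfiability is ExpTime-complete. For S5 we also prove the finite model property. The core is a fixed-point version of the theorems of Whitman and Pudlák–Tůma: the lattice laws and Park's induction axioms imply every universal statement about fixed-point terms that holds in all finite partition lattices. The language expresses what agents who never forget know in the limit of a repeated semi-public reading event, and it is closed under arbitrary reading events. Allowing propositional questions inside the recursion makes the S5 logic undecidable.

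## 1 Introduction

In a Kripke model, distributed knowledge intersects the agents' relations, and common knowledge takes the reflexive transitive closure of their union. Baltag and Smets [1] combined the two to describe what a group commonly knows after its members read each other's information. Shi [21] treated them as the meet $\cdot$ and the join $+$ of a lattice. His logic LCDK has a modality for every lattice term, and he gave axioms and reduction laws for it.

A lattice term records finitely many rounds of communication. Often, however, we want to know where communication leads in the end.

**Example 1.1.** Three archivists $a,b,c$ follow a public routine. Every evening, each of them is shown everything that the other two commonly know. One evening replaces their relations by
$$a\cdot(b+c),\qquad b\cdot(a+c),\qquad c\cdot(a+b).$$
Each pair may now commonly know more, so the next evening may be informative again. What does $a$ know once nothing is left to learn?

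No formula of LCDK answers this question (Proposition 3.2). The answer is a greatest fixed point in the lattice of relations. We therefore close the terms under least and greatest fixed points, with no restriction on nesting or alternation.

Unlike the modal $\mu$-calculus, this is recursion on *binary* relations, and there is reason to expect trouble. Iterated public announcement is undecidable [15], and so is our own language once an agent can be said to know exactly whether $p$ (Theorem 5.1). Nevertheless, the logic is completely axiomatizable and has the same complexity as ordinary common knowledge. In the S5 case it has the finite model property (Theorem 2.1).

This rests on a result about lattices. Whitman [23] embedded every lattice in a partition lattice, and Pudlák and Tůma [17] embedded every finite lattice in a finite one. Those theorems do not settle which fixed-point laws hold, because embeddings of infinite lattices need not preserve fixed points. The closest earlier work is Santocanale's on *$\mu$-lattices*, in which fixed points are governed by Park's axioms. He solved the word problem for free $\mu$-lattices and embedded them in complete lattices [18]. He also showed that some $\mu$-lattices have no such embedding [20]. We prove that every finite configuration in *any* $\mu$-lattice is realized by partitions of a finite set, with all its fixed points evaluated correctly (Theorem 2.2).

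Section 2 presents the static logic and the main theorems. Section 3 treats limits of semi-public reading, Section 4 arbitrary reading events, and Section 5 questions. The appendices contain the main proofs, which do not depend on the completeness theorem of [21].

## 2 Syntax, Semantics and Axiomatization

**Definition 2.1 (Language).** Terms and formulas are given by
$$\tau::=x\mid 0\mid 1\mid\tau+\tau\mid\tau\cdot\tau\mid\mu_i\bar x.\bar\tau\mid\nu_i\bar x.\bar\tau,$$
$$\varphi::=p\mid\tau\le\tau\mid\neg\varphi\mid\varphi\wedge\varphi\mid[\tau]\varphi .$$
Here $p$ is a proposition letter, and $x$ ranges over a countably infinite set $\mathsf{AT}$ of atoms, which serve as agents and as variables. A binder binds distinct atoms $\bar x=(x_1,\dots,x_n)$ in $\bar\tau=(\tau_1,\dots,\tau_n)$, and $1\le i\le n$.

We identify terms up to renaming of bound variables. We write $\mu\bar x.\bar\tau$ for the tuple of all $\mu_i\bar x.\bar\tau$, and likewise for $\nu$. An inequality between tuples abbreviates a conjunction, and $\langle\tau\rangle$ abbreviates $\neg[\tau]\neg$.

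An assignment $h:\mathsf{AT}\to L$ into a complete lattice extends to all terms. The symbols $0,1,+,\cdot$ denote bottom, top, join and meet. The tuples $\mu\bar x.\bar\tau$ and $\nu\bar x.\bar\tau$ denote the least and greatest fixed points of the monotone map on $L^n$ defined by $\bar\tau$.

Let $\mathrm{Rel}(W)$ be the complete lattice of equivalence relations on $W$ in the S5 case, and of preorders on $W$ in the S4 case.

**Definition 2.2 (Model and truth).** A model $\mathbf M=(W,R,V)$ consists of a nonempty set $W$, an assignment $R:\mathsf{AT}\to\mathrm{Rel}(W)$ and a valuation $V$. Write $R_\tau$ for the value of $\tau$. Letters and connectives have their usual meaning, and

- $\mathbf M,w\models[\tau]\varphi$ iff $\mathbf M,v\models\varphi$ for all $v\in R_\tau(w)$;
- $\mathbf M,w\models\sigma\le\tau$ iff $R_\sigma\subseteq R_\tau$.

On Shi's terms these are his regular models. The modality $[1]$ is universal, and $\sigma\le\tau$ is a global form of the comparison in [1]. Put
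$$\mathrm{Ev}(\tau,\varphi):=[1](\varphi\to[\tau]\varphi).$$
This says that $\varphi$ is *evident* to $\tau$: its truth set is closed under $R_\tau$.

**Definition 2.3 (Axiom systems).** The system $S5\mu\mathsf{LCDK}$ consists of the following.

- **(BASE)** Propositional tautologies and modus ponens. Necessitation and the axioms K, T, 4, 5 for every $[\tau]$.
- **(ORDER)** Reflexivity and transitivity of $\le$, the bounds $0\le\tau$ and $\tau\le1$, and
$$\sigma+\sigma'\le\tau\leftrightarrow(\sigma\le\tau\wedge\sigma'\le\tau),\qquad \sigma\le\tau\cdot\tau'\leftrightarrow(\sigma\le\tau\wedge\sigma\le\tau').$$
- **(FIX)** Park's axioms:
$$\bar\tau[\mu\bar x.\bar\tau/\bar x]\le\mu\bar x.\bar\tau,\qquad \bar\tau[\bar\sigma/\bar x]\le\bar\sigma\to\mu\bar x.\bar\tau\le\bar\sigma,$$
$$\nu\bar x.\bar\tau\le\bar\tau[\nu\bar x.\bar\tau/\bar x],\qquad \bar\sigma\le\bar\tau[\bar\sigma/\bar x]\to\bar\sigma\le\nu\bar x.\bar\tau .$$
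- **(LINK)** $\sigma\le\tau\to([\tau]\varphi\to[\sigma]\varphi)$ and $\sigma\le\tau\to[1](\sigma\le\tau)$.
- **(EV)** $\mathrm{Ev}(0,\varphi)$ and $\mathrm{Ev}(\sigma,\varphi)\wedge\mathrm{Ev}(\tau,\varphi)\to\mathrm{Ev}(\sigma+\tau,\varphi)$.
- **(IND)** If no $x_j$ is free in $\chi,\varphi_1,\dots,\varphi_n$, the rule
$$\frac{\chi\wedge\bigwedge_j\mathrm{Ev}(x_j,\varphi_j)\to\bigwedge_j\mathrm{Ev}(\tau_j,\varphi_j)}{\chi\to\mathrm{Ev}(\mu_i\bar x.\bar\tau,\varphi_i)} .$$

The system $S4\mu\mathsf{LCDK}$ keeps axiom 5 only for $[1]$.

**Theorem 2.1.**

1. The two systems are sound and weakly complete for S5 models and S4 models respectively.
2. Every formula satisfiable in an S5 model is satisfiable in a finite S5 model.
3. In both cases satisfiability is ExpTime-complete.

A *Park order* is a relation $\sqsubseteq$ on terms that satisfies (ORDER) and (FIX) when $\le$ is read as $\sqsubseteq$. Every assignment into a complete lattice, or into a $\mu$-lattice, induces one.

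**Theorem 2.2.** Let $\sqsubseteq$ be a Park order and $T$ a finite set of terms. There is a finite S5 model in which, for all $\sigma,\tau\in T$,
$$R_\sigma\subseteq R_\tau\quad\text{iff}\quad\sigma\sqsubseteq\tau .$$

Thus a Boolean combination of inequalities holds in all finite partition lattices iff it holds in all complete lattices iff it follows propositionally from (ORDER) and (FIX). Putting the defining relations in $T$ shows that finitely presented $\mu$-lattices are residually finite. Also, Santocanale's strict alternation hierarchy of terms [19] stays strict over finite S5 models.

The proofs pass through structures that keep the lattice apart from the states.

**Definition 2.4 (Lattice model).** A lattice model $(L,h,X,e,V)$ consists of a finite lattice $L$, an assignment $h:\mathsf{AT}\to L$, a finite nonempty set $X$, a valuation $V$ on $X$, and a map $e:L\to\mathrm{Rel}(X)$ preserving $0$, $1$ and joins. The modality $[\tau]$ is interpreted by $e(h(\tau))$. The formula $\sigma\le\tau$ is true iff $h(\sigma)\le h(\tau)$.

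The map $e$ need not preserve meets or fixed points.

**Proposition 2.3.** For every lattice model there are a model $(W,R,V')$ and a surjection $\pi:W\to X$ such that $w$ and $\pi(w)$ always satisfy the same formulas. In the S5 case $W$ can be taken finite.

Shi asks what happens if the agents generate a distributive or modular lattice. For finitely many agents, distributivity is a finite conjunction of comparisons, because the free distributive lattice is finite. The same holds for modularity with three agents. Theorem 2.1 therefore covers these cases, with that conjunction as a hypothesis. With four agents, validity under modularity is undecidable. Indeed, by Whitman's theorem it contains the word problem for the free modular lattice on four generators, which is unsolvable [13].

## 3 Semi-public Reading Events and Their Limits

A *reading map* $\beta$ assigns terms $\beta_1,\dots,\beta_n$ to agents $a_1,\dots,a_n$ and fixes all other atoms. As in [21], the updated model $\mathbf M^{!\beta}$ interprets $a_i$ by $R_{\beta_i}$, and $[!\beta]\varphi$ says that $\varphi$ holds there. Hence
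$$[!\beta]\varphi\leftrightarrow\varphi[\bar\beta/\bar a]\tag{1}$$
is valid for static $\varphi$.

Call $\beta$ *cumulative* if each $\beta_i$ has the form $a_i\cdot\tau_i$, so that nobody forgets. Iterate such an update along the ordinals, taking intersections at limit stages. The relations decrease, so they stabilize in a model $\mathbf M^\infty$. Define a reading map by
$$\beta^\infty_i:=\nu_i\bar x.\big(a_j\cdot\tau_j[\bar x/\bar a]\big)_{j\le n},\qquad \bar x\text{ fresh}.$$

**Proposition 3.1.** If $\beta$ is cumulative, then $\mathbf M^\infty=\mathbf M^{!\beta^\infty}$.

*Proof.* Let $\bar R$ be the initial relations of $\bar a$, and let $F$ be the map that $\bar\tau$ defines on such tuples. The iteration starts at $\bar R$ and sends $\bar Y$ to $\bar Y\cap F(\bar Y)$. Its limit therefore satisfies $\bar Y\subseteq\bar R\cap F(\bar Y)$. By transfinite induction, any tuple satisfying this inclusion lies below every stage. So the limit is the greatest such tuple. ∎

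In Example 1.1, write $a^\infty,b^\infty,c^\infty$ for the three limit terms, and put $m=a\cdot b+a\cdot c+b\cdot c$. Since $m\le b\cdot m+c\cdot m$, and symmetrically, (FIX) gives $a\cdot m\le a^\infty$. Hence $[a^\infty]\varphi\to[a\cdot m]\varphi$ is derivable. The first archivist never learns more than she would by reading the common distributed knowledge of the three pairs. An exact description, however, needs a fixed point.

**Proposition 3.2.** No formula without fixed points is equivalent to $[a^\infty]p$ on all finite S5 models.

*Proof.* Let $\varphi$ have no fixed points, and let $T$ consist of its terms together with $m$ and $1$. By Day's theorem [6], an inequality that fails in some lattice fails in a finite lattice satisfying
$$u\vee v=u\vee v'\ \Longrightarrow\ u\vee v=u\vee(v\wedge v');\tag{SD}$$
see also [9, Ch. II]. Take a finite product of such lattices and adjoin new bounds. This gives a finite lattice $B$ with (SD) and an assignment under which the only inequalities true between members of $T$ are those valid in all bounded lattices.

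Let $a',b',c'$ be the values of the limit terms in $B$. Each is below the join of the other two, so any two have the same join $u$. By (SD),
$$u=a'\vee(b'\wedge c')=b'\vee(a'\wedge c').$$
For $v=(b'\wedge c')\vee(a'\wedge c')$ we get $u=v\vee a'=v\vee b'$, and so $u=v\vee(a'\wedge b')$. Thus $a^\infty\le m$ holds in $B$.

Now take $B\times M_3$, sending $a,b,c$ to the three atoms of the diamond $M_3$ in the second coordinate. The inequalities true on $T$ are unchanged. But $a^\infty\le m$ fails, since in $M_3$ we have $a^\infty=a$ and $m=0$.

Turn each lattice into a lattice model on $X=\{0,1\}$, with $p$ true only at $0$. Let $e(l)$ be the identity if $l\le h(m)$, and the universal relation otherwise. The two lattice models agree on $\varphi$ and disagree on $[a^\infty]p$ at $0$. Apply Proposition 2.3. ∎

## 4 Arbitrary Reading Events

Following [1, 21], a *reading event model* $\mathbf E$ has a finite nonempty set $E$ of events, equivalence relations $R^{\mathbf E}_x$ on $E$, and a reading map $S(e)$ for each event. We require $S(e)(x)=S(f)(x)$ whenever $eR^{\mathbf E}_xf$. To keep $\mathbf E$ finitely described, all but finitely many $R^{\mathbf E}_x$ are the identity.

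The model $\mathbf M\otimes\mathbf E$ has states $W\times E$, the valuation inherited from $W$, and
$$(w,e)R_x(w',e')\quad\text{iff}\quad eR^{\mathbf E}_xe'\ \text{ and }\ wR^{\mathbf M}_{S(e)(x)}w'.$$
The formula $[\mathbf E,e]\varphi$ holds at $w$ iff $\varphi$ holds at $(w,e)$. The next result extends Proposition 4.1 of [21] to fixed points.

**Proposition 4.1.** From $\mathbf E$, $e$ and $\tau$ one can compute a term $\gamma(e,\tau)$ such that, for every $\mathbf M$,
$$(w,e)R^{\mathbf M\otimes\mathbf E}_\tau(w',e')\quad\text{iff}\quad eR^{\mathbf E}_\tau e'\ \text{ and }\ wR^{\mathbf M}_{\gamma(e,\tau)}w'.$$

*Proof.* Let $r$ be an equivalence relation on $E$, and let $g:E\to\mathrm{Rel}(W)$ be constant on its classes. Let $[r,g]$ relate $(w,e)$ to $(w',e')$ iff $e\,r\,e'$ and $w\,g(e)\,w'$. Inclusions and intersections of these relations are computed componentwise. The join of a family $[r_k,g_k]$ is $[r,g]$, where
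$$r=\bigvee_k r_k,\qquad g(e)=\bigvee_k\ \bigvee_{f\,r\,e}g_k(f).$$
Indeed, $[r,g]$ is an upper bound. Conversely, reflexivity lets us move through an $r$-class without changing the state, and make a $g_k(f)$-step without changing the event $f$.

These relations thus form a complete sublattice of $\mathrm{Rel}(W\times E)$, and $[r,g]\mapsto r$ preserves all meets and joins. Fixed points are reached by transfinite iteration. So every $R^{\mathbf M\otimes\mathbf E}_\tau$ has the form $[R^{\mathbf E}_\tau,g]$.

We define $\gamma$ by induction on $\tau$, for all $\mathbf E$ at once. Constants are unchanged, and
$$\gamma(e,x)=S(e)(x),\qquad \gamma(e,\sigma\cdot\tau)=\gamma(e,\sigma)\cdot\gamma(e,\tau),$$
$$\gamma(e,\sigma+\tau)=\sum_{eR^{\mathbf E}_{\sigma+\tau}f}\big(\gamma(f,\sigma)+\gamma(f,\tau)\big).$$

Consider $\eta\bar x.\bar\tau$ with $\eta\in\{\mu,\nu\}$, and let $\bar r$ be its value in $\mathbf E$. For each class $C$ of $r_j$ choose $e_C\in C$ and a fresh atom $y_{j,C}$. Modify $\mathbf E$ by giving $x_j$ the relation $r_j$ and putting $S(e)(x_j)=y_{j,C}$ for $e\in C$. The induction hypothesis gives terms $\gamma'(e,\tau_j)$ for the modified event model.

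The tuples $([r_j,g_j])_j$ correspond, in an order-preserving and order-reflecting way, to the values of $\bar y$. The map defined by $\bar\tau$ preserves this set of tuples, and acts on it by $y_{j,C}\mapsto\gamma'(e_C,\tau_j)$. The fixed point we seek belongs to this set, so it is the corresponding extremal fixed point of the restricted map. We may therefore put
$$\gamma(e,\eta_i\bar x.\bar\tau)=\eta_{(i,[e])}\,\bar y.\big(\gamma'(e_C,\tau_j)\big)_{j,C},$$
where $[e]$ is the $r_i$-class of $e$. ∎

The operator $[\mathbf E,e]$ fixes letters and commutes with the connectives. The proposition gives the remaining reduction laws:
$$[\mathbf E,e][\tau]\varphi\leftrightarrow\bigwedge_{eR^{\mathbf E}_\tau f}[\gamma(e,\tau)][\mathbf E,f]\varphi,$$
$$[\mathbf E,e](\sigma\le\tau)\leftrightarrow\begin{cases}\bigwedge_{f\in E}\gamma(f,\sigma)\le\gamma(f,\tau)&\text{if }R^{\mathbf E}_\sigma\subseteq R^{\mathbf E}_\tau,\\ \bot&\text{otherwise.}\end{cases}$$

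**Theorem 4.2.** Add operators for semi-public reading, for limits of cumulative semi-public reading, and for reading event models. Over S5 and S4 the resulting logics are decidable. They are axiomatized by the static theorems, (1) and the reduction laws, together with propositional reasoning and replacement of equivalents. The S5 logic has the finite model property.

*Proof.* By Proposition 3.1, a limit operator is an operator $[!\beta^\infty]$. The laws are valid and effectively eliminate dynamic operators, innermost first. Apply Theorem 2.1. ∎

## 5 Questions

Shi suggests reading equivalence relations as questions. Let $?p$ be a new term, denoting the relation of agreeing on the letter $p$.

**Theorem 5.1.** With the terms $?p$, S5 satisfiability is undecidable, even without $\nu$, nested fixed points or comparisons.

*Proof.* We reduce from the problem of tiling $\mathbb N^2$ with a finite set of tiles [3]. Let $H_1$ be equality of tiles, and let $H_2$ and $H_3$ be horizontal and vertical compatibility. Below, $k\in\{1,2,3\}$, $\epsilon\in\{0,1\}$ and $r\in\{0,\dots,11\}$, with $r+1$ taken modulo 12.

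Use agents $s,a_\epsilon,c_r$, letters $U_\epsilon,V_r,P_{k,\epsilon},N$, and a letter for each tile. Put
$$d_{k,\epsilon}=a_\epsilon+\sum_{\lfloor r/k\rfloor\equiv\epsilon\ (\mathrm{mod}\ 2)}c_r,\qquad 
\xi_k=\mu x.\Big(s+\sum_\epsilon\big((x+d_{k,\epsilon})\cdot{?P_{k,0}}\cdot{?P_{k,1}}\big)\Big).$$
Consider $U_0\wedge\langle s\rangle V_0\wedge[1]\Theta$, where $\Theta$ is the conjunction of:

- the letters $U_\epsilon,V_r$ are mutually exclusive, and exactly one tile holds;
- $U_\epsilon\to\langle a_\epsilon\rangle(U_{1-\epsilon}\wedge N)$ and $V_r\to\langle c_r\rangle V_{r+1}$;
- $P_{k,\epsilon}\leftrightarrow\big(U_\epsilon\vee\bigvee\{V_r:r\equiv k\epsilon\pmod{2k}\}\big)$;
- $N\wedge t\to[\xi_k]\big(\bigvee_rV_r\to\bigvee\{t':tH_kt'\}\big)$, for each tile $t$.

In a model of this formula, follow the diamonds to obtain sequences $u_0,u_1,\dots$ and $v_0,v_1,\dots$ with $u_0R_sv_0$. We claim that $u_nR_{\xi_k}v_{kn}$ for all $n$. For the induction step, let $\epsilon\equiv n\pmod 2$. Then $d_{k,\epsilon}$ relates $u_n$ to $u_{n+1}$ and $v_{kn}$ to $v_{kn+k}$. The two new states agree on $P_{k,0}$ and $P_{k,1}$, so the fixed-point equation relates them. It follows that placing the tile of $v_{2^i3^j}$ at $(i,j)$ gives a tiling.

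Conversely, suppose a tiling is given. Take distinct states $u_n,v_n$ for $n\in\mathbb N$. The nonsingleton classes are:

- $\{u_0,v_0\}$ for $s$;
- $\{u_n,u_{n+1}\}$ with $n\equiv\epsilon\pmod2$ for $a_\epsilon$;
- $\{v_n,v_{n+1}\}$ with $n\equiv r\pmod{12}$ for $c_r$.

Let $U_\epsilon$ and $V_r$ record these residues, define $P_{k,\epsilon}$ as $\Theta$ requires, and let $N$ hold at the $u_n$ with $n\ge1$. If $n=2^i3^jq$ with $q$ prime to 6, give $u_n$ and $v_n$ the tile at $(i,j)$. Give $u_0$ and $v_0$ any tile.

Let $Y_k$ be the partition into the pairs $\{u_n,v_{kn}\}$ and the nonempty intervals $\{v_j:kn<j<kn+k\}$. Joining it with $R_{d_{k,\epsilon}}$ creates only the classes $\{u_n,u_{n+1},v_{kn},\dots,v_{kn+k}\}$ with $n\equiv\epsilon\pmod 2$. The two questions cut these back into classes of $Y_k$. So $Y_k$ is a prefixed point and $R_{\xi_k}\subseteq Y_k$. Hence the formula holds at $u_0$. ∎

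PDL with intersection and converse is decidable [11], and it can simulate the universal relation and $?p$. Our terms therefore have no computable translation into equivalent programs of that logic.

## 6 Conclusion and Future Work

Group knowledge defined by arbitrary recursion over common and distributed knowledge has a complete and decidable logic. On finite S5 models, the universal laws of these recursive definitions are exactly those that hold in all complete lattices.

We have not proved the finite model property for S4, where our construction gives countable models. We have also left aside the local comparisons $R_\sigma(w)\subseteq R_\tau(w)$ of [1], and public announcements. It would be interesting to know whether either can be combined with recursion without losing decidability.

## A Soundness and Completeness

For soundness only (IND) needs comment. Suppose its premise is valid and $\chi$ holds at a state. Reinterpret $x_j$ as the largest $Q_j\in\mathrm{Rel}(W)$ under which the truth set of $\varphi_j$ is closed. This does not affect $\chi$ or the $\varphi_j$. The premise then says that $\bar Q$ is a prefixed point of $\bar\tau$. The least fixed point lies below $\bar Q$, which gives the conclusion.

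Steps (1)–(3) realize a finite part of a Park order in a finite lattice. Step (4) builds a lattice model, and Step (5) turns it into a model.

### A.1 Step (1): Traces and approximations

This step adapts the ordinal signatures of Streett and Emerson [22].

Fix a nonempty finite set $T$ of terms. Rename bound variables so that each binder has its own, distinct from all free atoms. A *node* is an occurrence of a subterm in a member of $T$. We identify each member of $T$ with its root.

The *successors* of a sum or product are its two children. The successor of $\eta_i\bar x.\bar\tau$ is its child $\tau_i$. The successor of a bound occurrence of $x_j$ is the child $\tau_j$ of its binder. Other nodes have no successors.

The *join nodes* are $0$, sums, $\mu$-binders and their variables. The *meet nodes* are $1$, products, $\nu$-binders and their variables.

A *trace* is an infinite path of successors. Every trace has a unique *dominant* binder: one whose variables it visits infinitely often and strictly below which it eventually stays. To find it, take a binder of least depth among those whose variables are visited infinitely often. We speak of a $\mu$-trace or a $\nu$-trace according to this binder.

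Let $h$ be an assignment into a complete lattice. The value $h(u)$ of a node is computed by giving bound variables their fixed-point values, outermost first.

**Definition A.1.** A *lower scheme* is a directed graph in which each vertex $n$ carries a node $u_n$ and a lattice element $|n|$. Edges lead from nodes to their successors, and:

1. if $u_n$ is a free atom $a$, then $|n|\le h(a)$;
2. if $u_n$ is a join node, then $|n|\le\bigvee\{|n'|:n\to n'\}$;
3. if $u_n$ is a meet node, each of its successors is $u_{n'}$ for some $n\to n'$ with $|n|\le|n'|$;
4. no infinite path carries a $\mu$-trace.

*Upper schemes* are defined dually.

**Lemma A.1.** In a lower scheme, $|n|\le h(u_n)$. In an upper scheme, $h(u_n)\le|n|$.

*Proof.* We first construct a lower scheme that attains every $h(u)$. For a monotone map $F$, put $F^\alpha=\bigvee_{\beta<\alpha}F(F^\beta)$. Choose an ordinal $\kappa$ at which all such sequences, on finite powers of the lattice, have stabilized.

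The vertices are pairs $(u,\alpha)$, where $\alpha$ gives an ordinal $\le\kappa$ to each $\mu$-binder strictly above $u$. The element carried is the value of $u$ when, outermost first, $\nu$-variables receive their fixed points and the variables of a $\mu$-binder $B$ receive their $\alpha(B)$-th approximation.

Edges follow successors and keep the ordinals of the binders still in scope, with two exceptions. Stepping from a $\mu$-binder into its body sets its ordinal to $\kappa$. Stepping from one of its variables replaces its ordinal by any smaller one. Conditions 1–3 are immediate. On a $\mu$-trace, the ordinal of the dominant binder would eventually never increase, yet decrease infinitely often. This proves condition 4. Taking all ordinals equal to $\kappa$ gives $h(u)$. Dually, some upper scheme attains every $h(u)$.

It remains to show that $|n|\le|m|$ whenever $n$ lies in a lower scheme, $m$ lies in an upper scheme, and $u_n=u_m$. Suppose not. The common node is not a free atom. If it is a join node, some $n\to n'$ has $|n'|\not\le|m|$. The dual of condition 3 gives $m\to m'$ with $u_{m'}=u_{n'}$ and $|m'|\le|m|$, so $|n'|\not\le|m'|$. The meet case is dual. Continuing gives a trace that is neither a $\mu$-trace nor a $\nu$-trace, a contradiction. ∎

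### A.2 Step (2): A game for Park orders

Fix a Park order $\sqsubseteq$. By induction on terms, (FIX) implies that substitution is monotone for $\sqsubseteq$. It follows that every fixed-point term is equivalent to its unfolding.

We use a variant of Santocanale's game [18], with added cuts for the inequalities that happen to hold on $T$. A position is a pair $(u,v)$ of nodes. Prover makes a move, which offers a set of answers. Refuter chooses an answer, and loses if there is none. The moves are:

- **Left step.** If $u$ is a join node, offer $(u',v)$ for all successors $u'$. If $u$ is a meet node, offer one such position, chosen by Prover.
- **Right step.** If $v$ is a meet node, offer $(u,v')$ for all successors $v'$. If $v$ is a join node, offer one such position, chosen by Prover.
- **Axiom.** If $u$ and $v$ are occurrences of the same free atom, offer nothing.
- **Cut.** Choose $\sigma\sqsubseteq\tau$ in $T$. Offer $(u,\sigma)$, a *right reset*, and $(\tau,v)$, a *left reset*.

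Prover wins an infinite play *on the left* if it has finitely many left resets and the subsequent left steps form a $\mu$-trace. She wins it *on the right* if it has finitely many right resets and the subsequent right steps form a $\nu$-trace. Refuter wins all other infinite plays.

The winner of an infinite play depends only on which moves and answers occur infinitely often. By the Büchi–Landweber theorem [5], from each position of such a finite game one player has a finite-memory winning strategy.

The next proof follows the method of [18] for turning cycles into Park inductions.

**Lemma A.2.** If $\sigma,\tau\in T$ and Prover wins from $(\sigma,\tau)$, then $\sigma\sqsubseteq\tau$.

*Proof.* An *environment* $\rho$ *freezes* some binders by assigning tuples of terms to their variables. These terms have only the free atoms of $T$ free. Working from the outside in, give the variables of each binder a value. For a frozen binder it is the assigned tuple. Otherwise it is the binder's fixed-point tuple, with the values of outer variables substituted.

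Let $u^\rho$ be the subterm at $u$ with these values substituted for the variables bound above it. A root is unchanged by this substitution.

Under a pair $(\rho,\rho')$, call $(u,v)$ *true* if $u^\rho\sqsubseteq v^{\rho'}$. Call a move *forbidden* if it is a left step at a $\rho$-frozen binder or one of its variables, or a right step at a $\rho'$-frozen binder or one of its variables. Every other move is sound: if all its answers are true, so is its position. For cuts this follows from transitivity, since roots are unchanged.

A *proof graph* is a finite graph whose vertices $q$ carry positions $(u_q,v_q)$. Each vertex is either an *assumption*, with no outgoing edges, or carries a move and has an edge for every answer. Prover must win all infinite paths. A finite-memory winning strategy gives a proof graph without assumptions. It therefore suffices to prove:

> If no move of a proof graph is forbidden and all its assumptions are true, then all its vertices are true.

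We induct on the number of vertices carrying moves, for all environments at once. Suppose some vertex is false. Choose a strongly connected component $C$ containing a false vertex, such that every edge leaving $C$ ends at a true vertex. By soundness of moves, $C$ has an internal edge. Take a path that traverses every internal edge infinitely often.

By duality, assume that Prover wins this path on the left, with dominant $\mu$-binder $B$. Let $\bar x$ be its variables and $\bar\tau$ its children. The left node of every vertex of $C$ lies strictly below $B$. The set $D$ of vertices of $C$ making a left step at a variable of $B$ is nonempty. Hence $B$ is not frozen by $\rho$.

Let $\bar m$ be the value of $\bar x$ under $\rho$, and put
$$\theta_i=m_i\cdot\prod\{v_q^{\rho'}: q\in D,\ u_q\text{ is an occurrence of }x_i\}.$$
Obtain $\rho_1$ from $\rho$ by freezing $B$ at $\bar\theta$. Since $\bar\theta\sqsubseteq\bar m$, we have $u^{\rho_1}\sqsubseteq u^\rho$ for all $u$.

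Keep $C$ and its immediate successors, and turn the vertices in $D$ and those outside $C$ into assumptions. Under $(\rho_1,\rho')$ no remaining move is forbidden. The assumptions in $D$ are true by the choice of $\bar\theta$, and the others by monotonicity. By induction, all of $C$ is true under $(\rho_1,\rho')$.

If $q\in D$ is at $x_i$, its only successor lies in $C$ and carries $(\tau_i,v_q)$. So $\tau_i^{\rho_1}\sqsubseteq v_q^{\rho'}$. For every $i$ we also have $\tau_i^{\rho_1}\sqsubseteq\tau_i^\rho\sqsubseteq m_i$. Thus $\tau_i^{\rho_1}\sqsubseteq\theta_i$ for every $i$, and (FIX) gives $\bar m\sqsubseteq\bar\theta$.

Consequently $u^\rho\sqsubseteq u^{\rho_1}$ for all $u$. So all of $C$ is true under $(\rho,\rho')$, a contradiction. ∎

### A.3 Step (3): A finite lattice from Refuter's strategies

**Lemma A.3.** There are a finite lattice $L$ and an assignment $h$ such that, for $\sigma,\tau\in T$, we have $h(\sigma)\le h(\tau)$ iff $\sigma\sqsubseteq\tau$.

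*Proof.* For each pair $\sigma\not\sqsubseteq\tau$ in $T$, Lemma A.2 gives Refuter a finite-memory winning strategy from $(\sigma,\tau)$. Let $Q$ be the disjoint union of the sets of reachable states of these strategies, a state being a position together with a memory value.

For each move available to Prover, draw an edge to Refuter's answer. *Left edges* are left steps and left resets, and they preserve the right node. *Right edges* are defined dually. Refuter always has an answer, and he wins every infinite path of $Q$.

Let $\mathcal J$ consist of the nonempty sets $J\subseteq Q$ that have a constant left node $u_J$ and are closed under right edges. Let $\mathcal M$ consist of the nonempty sets $M\subseteq Q$ that have a constant right node $v_M$ and are closed under left edges.

Let $L$ be the lattice of Galois-closed sets of the disjointness relation between $\mathcal J$ and $\mathcal M$. It is finite and has elements $|J|$ and $|M|$ such that
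$$|J|\le|M|\quad\text{iff}\quad J\cap M=\emptyset .$$
Every element of $L$ is a join of elements $|J|$ and a meet of elements $|M|$. Define
$$h(a)=\bigvee\{|J|:u_J\text{ is a free occurrence of }a\}.$$
If $v_M$ is a free occurrence of $a$, then $h(a)\le|M|$, since no state of $Q$ permits the axiom move.

We make $\mathcal J$ a lower scheme. Given $J$ and a successor $u'$ of $u_J$, take the targets of all left steps from $J$ to the node $u'$, and close this set under right edges. If the resulting set $J'$ is nonempty, draw $J\to J'$. Condition 1 holds by the definition of $h$.

For conditions 2 and 3, suppose $q\in J\cap M$. Left steps from $q$ stay in $M$. If $u_J$ is a join node, Refuter's answer shows that *some* $J'$ meets $M$. If $u_J$ is a meet node, Prover may choose any successor, so *every* $J'$ is nonempty and meets $M$. As every element is a meet of elements $|M|$, both conditions follow.

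For condition 4, take a path $J_0\to J_1\to\cdots$. Each state of $J_{k+1}$ is reached from a state of $J_k$ by a left step followed by right edges. All these sets are finite and nonempty. By König's lemma, $Q$ has an infinite path without left resets whose left steps follow $u_{J_0},u_{J_1},\dots$. Refuter wins it, so this is not a $\mu$-trace.

Dually, $\mathcal M$ is an upper scheme. Lemma A.1 gives
$$|J|\le h(u_J),\qquad h(v_M)\le|M|.\tag{2}$$

For $\sigma\in T$, let $J_\sigma$ be the set of all states with left node $\sigma$, and $M_\sigma$ the set of all states with right node $\sigma$. When nonempty, they belong to $\mathcal J$ and $\mathcal M$ respectively.

If $\sigma\not\sqsubseteq\tau$, then $J_\sigma$ meets $M_\tau$. By (2), $h(\sigma)\not\le h(\tau)$.

Suppose instead that $\sigma\sqsubseteq\tau$ but $h(\sigma)\not\le h(\tau)$. Then there are $J$ and $M$ with $|J|\le h(\sigma)$, $h(\tau)\le|M|$ and a state $q\in J\cap M$. Let Prover cut on $\sigma\sqsubseteq\tau$ at $q$. A right reset leads to a state of $J\cap M_\sigma$, contradicting $|J|\le h(\sigma)\le|M_\sigma|$. A left reset leads to a state of $J_\tau\cap M$, contradicting $|J_\tau|\le h(\tau)\le|M|$. ∎

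### A.4 Step (4): A canonical lattice model

**Lemma A.4.** Every consistent formula holds at a state of some lattice model.

*Proof.* Let $\Gamma$ be a maximal consistent set containing $\varphi$. The comparisons in $\Gamma$ form a Park order $\sqsubseteq$. Let $\Sigma$ be the set of subformulas of $\varphi$. Let $T$ consist of $1$ and the terms that index modalities or are compared in $\Sigma$.

For $x\subseteq\Sigma$, let $\hat x$ be the conjunction of the formulas in $x$ and the negations of those in $\Sigma\setminus x$. Put
$$X=\{x\subseteq\Sigma:\langle1\rangle\hat x\in\Gamma\},\qquad \hat A=\bigvee_{x\in A}\hat x\quad(A\subseteq X),\qquad A_\psi=\{x\in X:\psi\in x\}.$$
Call $\psi$ *global* if $[1]\psi\in\Gamma$. The global formulas include the theorems and are closed under modus ponens and every $[\tau]$. The formulas $\hat X$ and $\psi\leftrightarrow\hat A_\psi$, for $\psi\in\Sigma$, are global. Moreover, $\hat A\to\hat B$ is global iff $A\subseteq B$.

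For every term $\tau$ define
$$\mathcal E(\tau)=\{A\subseteq X:\mathrm{Ev}(\tau,\hat A)\in\Gamma\}.$$
By (LINK), $\sigma\sqsubseteq\tau$ implies $\mathcal E(\tau)\subseteq\mathcal E(\sigma)$. The S5 laws for $[1]$ give $\mathcal E(1)=\{\emptyset,X\}$.

We now encode this modal information in terms. For $A\subseteq X$ take a fresh atom $y_A$. Let $\delta_A$ be the sum of:

- all $\tau\in T$ with $A\in\mathcal E(\tau)$;
- all $y_B\cdot y_C$ with $A=B\cap C$ or $A=B\cup C$;
- in the S5 case, also $y_{X\setminus A}$.

Put $\theta_A=\mu_A\bar y.\bar\delta$. Let $\chi\in\Gamma$ be the conjunction of $[1]\hat X$ and all $\mathrm{Ev}(\tau,\hat A)$ with $\tau\in T$ and $A\in\mathcal E(\tau)$.

By (LINK) and normal modal reasoning, $\mathrm{Ev}(\sigma,\psi)\wedge\mathrm{Ev}(\tau,\psi')$ provably implies both $\mathrm{Ev}(\sigma\cdot\tau,\psi\wedge\psi')$ and $\mathrm{Ev}(\sigma\cdot\tau,\psi\vee\psi')$. In S5, $\mathrm{Ev}(\tau,\psi)$ also provably implies $\mathrm{Ev}(\tau,\neg\psi)$. Together with (EV), this gives
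$$\vdash\chi\wedge\bigwedge_A\mathrm{Ev}(y_A,\hat A)\to\bigwedge_A\mathrm{Ev}(\delta_A,\hat A).$$
By (IND), $A\in\mathcal E(\theta_A)$. Consequently, for $\tau\in T$,
$$\tau\sqsubseteq\theta_A\quad\text{iff}\quad A\in\mathcal E(\tau),\tag{3}$$
where the direction from right to left is (FIX).

Apply Lemma A.3 to $T\cup\{\theta_A:A\subseteq X\}$, obtaining $L$ and $h$. For $l\in L$ put
$$\mathcal F(l)=\{A\subseteq X:l\le h(\theta_A)\}.$$
By the definition of $\bar\delta$, this family contains $\emptyset$ and $X$ and is closed under unions and intersections. In the S5 case it is also closed under complements. It is therefore the family of closed sets of a unique relation $e(l)\in\mathrm{Rel}(X)$.

Since $\mathcal F(0)$ is the full power set and $\mathcal F(l\vee m)=\mathcal F(l)\cap\mathcal F(m)$, the map $e$ preserves $0$ and joins. By (3), $\mathcal F(h(\tau))=\mathcal E(\tau)$ for $\tau\in T$. In particular $e(1)$ is universal. With $V(p)=A_p$ we have a lattice model.

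We show by induction that each $\psi\in\Sigma$ has truth set $A_\psi$. The Boolean cases are immediate. By (LINK) and S5 for $[1]$, a comparison belongs to all members of $X$ if it is in $\Gamma$, and to none otherwise. Lemma A.3 settles this case.

The truth set of $[\tau]\psi$ is the largest member of $\mathcal E(\tau)$ contained in $A_\psi$. By axioms 4 and T, $A_{[\tau]\psi}$ is such a member. If $A$ is another, then $\hat A\to[\tau]\hat A$ and $\hat A\to\psi$ are global. Hence $\hat A\to[\tau]\psi$ is global, and $A\subseteq A_{[\tau]\psi}$.

Finally, $\Gamma\cap\Sigma$ belongs to $X$ and contains $\varphi$. ∎

### A.5 Step (5): From lattice models to models

**Lemma A.5.** Let $L,X,e$ be as in a lattice model. There are a nonempty set $W$, a lattice embedding $f:L\to\mathrm{Rel}(W)$ preserving $0$ and $1$, and a map $\pi:W\to X$ such that
$$\pi[f(l)(w)]=e(l)(\pi w)\qquad(l\in L,\ w\in W).\tag{4}$$
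In the S5 case $W$ can be taken finite.

*Proof for S5.* A state will record, modulo 2, the edges travelled in $X$. Recording routes in a group is a familiar way of controlling intersections; compare [16]. To preserve joins as well, cycles in this record must be erasable. We erase them by commutators of two switches, a device reminiscent of Barrington's [2].

*Groups.* By the Pudlák–Tůma theorem [17], we may regard $L$ as a sublattice of the partition lattice of a finite set. Let $G_l$ be the group of permutations mapping each $l$-class onto itself, and put $G=G_1$. Then
$$G_{l\wedge m}=G_l\cap G_m,\qquad G_{l\vee m}=\langle G_l,G_m\rangle .$$
The second equation holds because the transpositions along a connected graph generate the symmetric group. Choose a permutation $g_l$ whose cycles are the $l$-classes. Then $g_l\in G_m$ iff $l\le m$.

*Chains.* Let $C$ be the $\mathbb F_2$-vector space with basis the triples $(x,l,x')$ such that $x\,e(l)\,x'$. Define a linear map $\partial:C\to\mathbb F_2^X$ by $\partial(x,l,x')=x+x'$, and let $K$ be its kernel.

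For $c\in C$, let $|c|$ be the join of the labels $l$ in its support. The sets $C_l=\{c:|c|\le l\}$ are subspaces, and $C_{l\wedge m}=C_l\cap C_m$. Every vector in $\partial C_l$ has an even number of points in each $e(l)$-class. Hence
$$x+x'\in\partial C_l\quad\text{iff}\quad x\,e(l)\,x'.\tag{5}$$

*Switches.* Let $I=G\times K$. For $i=(z,k)\in I$, put $k_i=k$, and call $z$ and $zg_{|k|}$ the first and second *sites* of $i$. For $H\subseteq G$, let $I_1(H)$ and $I_2(H)$ be the sets of indices whose first, respectively second, site lies in $H$. For every coset $H=zG_l$, the choice of the $g_l$ gives
$$\{k_i:i\in I_1(H)\cap I_2(H)\}=K\cap C_l.\tag{6}$$

*States.* Fix $x_0\in X$. A state is a tuple
$$w=(z,s,t,c)\in G\times\mathbb F_2^I\times\mathbb F_2^I\times C$$
such that $\partial c=x_0+x$ for some $x\in X$. This $x$ is unique, and we call it $\pi w$. For $w'=(z',s',t',c')$, put $w\sim_l w'$ iff, with $H=zG_l$:

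- **(a)** $z'\in H$, the vector $s+s'$ is supported in $I_1(H)$, and $t+t'$ is supported in $I_2(H)$;
- **(b)** $c+c'+\sum_{i\in I}s_i(t_i+t_i')k_i\in C_l$.

Condition (a) defines an equivalence relation. Given (a), the summands of (b) with $i\in I_1(H)$ lie in $C_l$, by (6). For the other indices, $s_i=s_i'$. So (b) says that
$$c+\sum_{i\notin I_1(H)}s_it_ik_i$$
has the same value modulo $C_l$ at $w$ and at $w'$. Thus $\sim_l$ is an equivalence relation.

*Meets.* The vector in (b) does not depend on $l$. The cosets $zG_l$, their index sets and the spaces $C_l$ all turn meets into intersections. Hence ${\sim_{l\wedge m}}={\sim_l}\cap{\sim_m}$.

*Projection.* Applying $\partial$ to (b) and using (5) shows that $w\sim_lw'$ implies $\pi w\,e(l)\,\pi w'$. Conversely, a step $\pi w\,e(l)\,x$ is lifted by adding $(\pi w,l,x)$ to $c$. So (4) holds for $\sim_l$.

*Joins.* Let $n=l\vee m$, and let $\approx$ be the join of $\sim_l$ and $\sim_m$. It is contained in $\sim_n$. At a state with first coordinate $z$, put $H=zG_n$. Each of the following changes stays within the $\approx$-class and preserves $\pi$.

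1. Move $z$ anywhere in $H$. This is possible because $G_l$ and $G_m$ generate $G_n$.
2. For $i\in I_1(H)$, flip $s_i$. Move to the first site, where the flip is a $\sim_0$-step, and move back.
3. For $i\in I_2(H)$, flip $t_i$ and add $s_ik_i$ to $c$. This is a $\sim_0$-step at the second site.
4. Add any $k\in K\cap C_n$ to $c$. By (6), choose $i\in I_1(H)\cap I_2(H)$ with $k_i=k$. The changes 3, 2, 3, 2 restore both bits and add $s_ik+(s_i+1)k=k$.

Suppose $w\sim_nw'$. Since $e(n)=e(l)\vee e(m)$, lifting a path lets us move $w$ within its $\approx$-class until $\pi w=\pi w'$. Changes 1–3 then make the first three coordinates agree. The states are still $\sim_n$-related, so $c+c'\in K\cap C_n$. Change 4 gives $w\approx w'$.

*Bounds and injectivity.* Let $W$ be one $\sim_1$-class, factored by $\sim_0$, and let $f(l)$ be the relation induced by $\sim_l$. Meets and joins are preserved, and $\pi$ is well defined because $e(0)$ is the identity. Finally, $(z,s,t,c)\sim_m(zg_l,s,t,c)$ iff $l\le m$. So $f$ is injective. ∎

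*Proof for S4.* We proceed step by step with lattice-valued distances, as in Jónsson [14] and in the networks of [21]. The case of trivial $L$ is immediate.

A *network* is a set $W$ with maps $\pi:W\to X$ and $d:W^2\to L$ such that
$$d(u,v)=0\iff u=v,\qquad d(u,w)\le d(u,v)\vee d(v,w),\qquad \pi u\;e(d(u,v))\;\pi v .$$

Suppose $l,m\ne0$, $d(u,v)\le l\vee m$, and $\pi u\,e(l)\,x\,e(m)\,\pi v$. We can *insert* a new point $w$ with $\pi w=x$ by setting, for old points $y$,
$$d(y,w)=d(y,u)\vee l,\qquad d(w,y)=m\vee d(v,y).$$
For old points $y,y'$, the triangle inequality through $w$ follows from $d(u,v)\le l\vee m$. The other network conditions are immediate. Note that $d(u,w)=l$ and $d(w,v)=m$.

Insertions meet two kinds of demand.

- If $\pi u\,e(l)\,x$ and $l\neq0$, insert with $v=u$ and $m=1$. This gives a point over $x$ at distance exactly $l$ from $u$.
- Suppose $d(u,v)\le l\vee m$ with $l,m\ne0$. Choose a path $\pi u=x_0,\dots,x_r=\pi v$ with $r\ge2$, whose $j$-th step lies in $e(l_j)$, where $l_1,\dots,l_r$ alternate between $l$ and $m$. Put $w_0=u$, and successively insert $w_j$ over $x_j$ between $w_{j-1}$ and $v$. Use the labels $(l_j,l\vee m)$ for $j<r-1$, and $(l_{r-1},l_r)$ for $j=r-1$. This connects $u$ to $v$ by steps of distance $l$ or $m$.

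Start with one point and meet all demands in countably many stages. In the union, put $f(l)=\{(u,v):d(u,v)\le l\}$. These are preorders, and $f$ preserves meets and bounds. The first kind of demand gives (4) and injectivity. The second gives preservation of joins. ∎

### A.6 Proving the representation and completeness theorems

For Proposition 2.3, take $W,f,\pi$ from Lemma A.5. Put $R_a=f(h(a))$ for atoms $a$, and pull the valuation back along $\pi$. Taking $l=1$ in (4) shows that $\pi$ is surjective.

By induction on terms, for all assignments at once, $R_\tau=f(h(\tau))$. Indeed, a least fixed point in a finite power of $L$ is reached by finite iteration from $0$. Its image is a fixed point reached by iteration from $0$, so it is also least. Greatest fixed points are dual.

Comparisons are preserved because $f$ is an embedding, and modalities are preserved by (4). This proves Proposition 2.3.

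Theorem 2.2 follows from Lemma A.3 and Proposition 2.3, with $X$ a singleton. Lemma A.4 and Proposition 2.3 give every consistent formula a model, which is finite in the S5 case. With soundness, this proves parts 1 and 2 of Theorem 2.1. ∎

## B Complexity

The logics of common knowledge for two S4 or S5 agents are ExpTime-hard [12], which gives the lower bound.

For the upper bound we reduce, in polynomial time, to the modal $\mu$-calculus with simultaneous fixed points. That logic has the finite model property, and its satisfiability problem is in ExpTime [4, 8, 22]. Translations of lattice terms using a closure modality appear in [7, 10]. Here the closure acts on triples of states.

Let $\Sigma$ be the set of subformulas of $\varphi$. Use modalities $\langle ij\rangle$ for $i,j\in\{0,1,2\}$, and let $\Box^*$ mean "at every reachable vertex". The letters are $\iota$, the free atoms, and $P^i_\psi$ for $\psi\in\Sigma$ and $i\in\{0,1,2\}$. Define
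$$\mathrm{cl}(\theta)=\mu Z.\ \theta\vee\iota\vee\langle01\rangle(\langle02\rangle Z\wedge\langle21\rangle Z)\vee\langle10\rangle Z,$$
omitting the last disjunct for S4. In any Kripke structure this is a closure operator, so its closed sets form a complete lattice $L$. Translate terms by
$$x^\sharp=\mathrm{cl}(x),\qquad0^\sharp=\mathrm{cl}(\bot),\qquad1^\sharp=\top,$$
$$(\sigma\cdot\tau)^\sharp=\sigma^\sharp\wedge\tau^\sharp,\qquad(\sigma+\tau)^\sharp=\mathrm{cl}(\sigma^\sharp\vee\tau^\sharp),\qquad(\eta_i\bar x.\bar\tau)^\sharp=\eta_i\bar x.\bar\tau^\sharp .$$

By induction, $\tau^\sharp$ denotes $h(\tau)\in L$, where $h(a)=\mathrm{cl}(a)$. For a binder, the translated body first closes its arguments and then applies the map defined by $\bar\tau$ in $L$. Its values are closed, so the two maps have exactly the same fixed points.

Let $\Theta$ be the conjunction of the following, for all relevant members of $\Sigma$ and all $i,j$.

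1. $P^0_{\neg\psi}\leftrightarrow\neg P^0_\psi$ and $P^0_{\psi\wedge\psi'}\leftrightarrow(P^0_\psi\wedge P^0_{\psi'})$.
2. $\langle ij\rangle\top$, together with $P^i_\psi\to[ij]P^0_\psi$ and $P^j_\psi\to[ij]P^1_\psi$, and the same two implications with both letters negated.
3. $\iota\to(P^0_\psi\leftrightarrow P^1_\psi)$.
4. For $\chi=[\tau]\psi$:
$$P^0_\chi\to P^0_\psi,\qquad \tau^\sharp\to(P^0_\chi\to P^1_\chi),\qquad\neg P^0_\chi\to\langle01\rangle\langle02\rangle(\tau^\sharp\wedge\neg P^1_\psi),$$
and, for S5, also $\tau^\sharp\to(P^1_\chi\to P^0_\chi)$.
5. For $\chi=(\sigma\le\tau)$: the formulas $P^0_\chi\leftrightarrow P^1_\chi$ and $P^0_\chi\leftrightarrow\Box^*(\sigma^\sharp\to\tau^\sharp)$.

**Lemma B.1.** The formula $\varphi$ is satisfiable iff $P^0_\varphi\wedge\Box^*\Theta$ is satisfiable.

*Proof.* Given a model of $\varphi$, take $W^3$ as the set of vertices. The $ij$-successors of $(w_0,w_1,w_2)$ are all triples $(w_i,w_j,w)$. Let $P^i_\psi$ mean that $\psi$ holds at $w_i$, let $\iota$ mean $w_0=w_1$, and let an atom $a$ mean $w_0R_aw_1$.

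A closed set contains every triple $(w,w,w')$. If its projection to the first two coordinates contains $(w_0,w)$ and $(w,w_1)$, it contains every triple $(w_0,w_1,w')$. For S5 the projection is also symmetric. Hence the closed sets are exactly the sets $r\times W$ with $r\in\mathrm{Rel}(W)$, and $\tau^\sharp$ denotes $R_\tau\times W$. Every triple is reachable from every other by steps $01$, $22$, $02$. Thus $\Theta$ holds everywhere, and $P^0_\varphi$ holds somewhere.

Conversely, take a finite structure satisfying $P^0_\varphi\wedge\Box^*\Theta$ at a root from which all vertices are reachable. Let $L$ and $h$ be as above. For a vertex $n$ put
$$n_i=\{\psi\in\Sigma:n\models P^i_\psi\},$$
and let $X$ be the set of all $n_0$. By clause 2, every pair $(n_i,n_j)$ equals $(n'_0,n'_1)$ for each $ij$-successor $n'$, and such a successor exists. In particular every $n_i$ is in $X$.

For $Z\in L$, let $e(Z)$ be the least member of $\mathrm{Rel}(X)$ containing $(n_0,n_1)$ for all $n\in Z$. For $r\in\mathrm{Rel}(X)$, the set $r^\bullet=\{n:n_0\,r\,n_1\}$ is closed, by clauses 2 and 3. Moreover,
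$$e(Z)\subseteq r\quad\text{iff}\quad Z\subseteq r^\bullet .$$
So $e$ is a left adjoint and preserves $0$ and joins. By clause 2 and reachability, $e(1)$ is universal. With $V(p)=\{x\in X:p\in x\}$ we obtain a lattice model.

By induction, $\psi\in\Sigma$ holds at $x$ iff $\psi\in x$. Clause 1 handles the connectives. By clause 5, membership of a comparison is constant on $X$, and at the root it agrees with the order of $L$. By clause 4, the members of $X$ containing $[\tau]\psi$ all contain $\psi$ and form an $e(h(\tau))$-closed set. Every other member has an $e(h(\tau))$-successor not containing $\psi$.

Hence $\varphi$ holds in a lattice model, and Proposition 2.3 gives it a model. ∎

This proves part 3 of Theorem 2.1.

## References

1. A. Baltag and S. Smets. Learning what others know. *LPAR-23*, 2020. arXiv:2109.07255.
2. D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. System Sci.* 38, 1989.
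3. R. Berger. The undecidability of the domino problem. *Mem. Amer. Math. Soc.* 66, 1966.
4. J. Bradfield and I. Walukiewicz. The mu-calculus and model checking. In *Handbook of Model Checking*, Springer, 2018.
5. J. R. Büchi and L. H. Landweber. Solving sequential conditions by finite-state strategies. *Trans. Amer. Math. Soc.* 138, 1969.
6. A. Day. Splitting lattices generate all lattices. *Algebra Universalis* 7, 1977.
7. J. de Groot and N. Valliappan. Cover semantics beyond distributivity. arXiv:2612.07785.
8. E. A. Emerson and C. S. Jutla. The complexity of tree automata and logics of programs. *SIAM J. Comput.* 29, 1999.
9. R. Freese, J. Ježek and J. B. Nation. *Free Lattices*. AMS, 1995.
10. S. Frittella, A. Palmigiano and L. Santocanale. Dual characterizations for finite lattices via correspondence theory for monotone modal logic. arXiv:1408.1843.
11. S. Göller, M. Lohrey and C. Lutz. PDL with intersection and converse: satisfiability and infinite-state model checking. *J. Symbolic Logic* 74, 2009.
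12. J. Y. Halpern and Y. Moses. A guide to completeness and complexity for modal logics of knowledge and belief. *Artificial Intelligence* 54, 1992.
13. C. Herrmann. On the word problem for the modular lattice with four free generators. *Math. Ann.* 265, 1983.
14. B. Jónsson. On the representation of lattices. *Math. Scand.* 1, 1953.
15. J. S. Miller and L. S. Moss. The undecidability of iterated modal relativization. *Studia Logica* 79, 2005.
16. M. Otto. Highly acyclic groups, hypergraph covers, and the guarded fragment. *J. ACM* 59, 2012.
17. P. Pudlák and J. Tůma. Every finite lattice can be embedded in a finite partition lattice. *Algebra Universalis* 10, 1980.
18. L. Santocanale. Free μ-lattices. *J. Pure Appl. Algebra* 168, 2002.
19. L. Santocanale. The alternation hierarchy for the theory of μ-lattices. *Theory Appl. Categ.* 9, 2002.
20. L. Santocanale. Completions of μ-algebras. *Ann. Pure Appl. Logic* 154, 2008.
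21. C. Shi. Logic of (Common or Distributed)\* Knowledge. *TARK 2025*. arXiv:2511.22385.
22. R. S. Streett and E. A. Emerson. An automata theoretic decision procedure for the propositional mu-calculus. *Inform. and Comput.* 81, 1989.
23. P. M. Whitman. Lattices, equivalence relations, and subgroups. *Bull. Amer. Math. Soc.* 52, 1946.
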